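# On the gap of SDP relaxations of QCQPs beyond the multiplicity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a standard definiteness assumption, the semidefinite program (SDP) relaxation of a quadratically constrained quadratic program (QCQP) is tight when the number $m$ of constraints is at most the quadratic eigenvalue multiplicity $k$. We determine how quickly tightness is lost when $m>k$, for objectives that vanish at the origin and feasible regions that are bounded intersections of possibly degenerate ellipsoids. If the ellipsoids are centered at the origin, the worst relative gap is within absolute constant factors of
$$\min\Big\{1,\ m/k^2,\ \sqrt{\log(2+m/k^{3/2})/k}\Big\}.$$
Below the transition at $m\approx k^{3/2}$ we also find the leading constant as $k\to\infty$. The gap is asymptotic to $\lfloor\alpha\rfloor/k$ when $m/k$ tends to a non-integer $\alpha>1$, and to $m/k^2$ when $k\ll m\ll k^{3/2}$. If the origin is only required to lie in the concentric half-size copy of each ellipsoid, the worst gap has order $\min\{1,\sqrt{\log(m/k)/k}\}$. In both classes, the same quantity measures how far the projected epigraph of the SDP must be shrunk to fit inside the convex hull of the epigraph of the QCQP.

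## 1 Introduction

This paper concerns QCQPs with a matrix variable and ellipsoid constraints,
$$\mathrm{Opt}:=\min_{X\in\mathbb R^{n\times k}}\Big\{q_0(X):=\langle X,A_0X\rangle+2\langle B,X\rangle\ :\ \|L_iX-C_i\|^2\le1,\ \forall i\in[m]\Big\}.\tag{1}$$
The symmetric matrix $A_0$ may be indefinite, and all norms are Frobenius norms. Write $A_i:=L_i^\top L_i$ for $i\in[m]$. Once the columns of $X$ are stacked, the quadratic forms in (1) become $I_k\otimes A_0,\dots,I_k\otimes A_m$. In the terminology of Wang and Kılınç-Karzan [17], the *quadratic eigenvalue multiplicity* is at least $k$.

Wang and Kılınç-Karzan showed that this symmetry can make the standard SDP relaxation exact in a strong sense. Under a definiteness assumption, the relaxation describes the convex hull of the epigraph whenever $k\ge m+2$ [17, Theorem 7]. It does so for any number of constraints if the constraints have no linear terms and the set $\Gamma$ of convex Lagrange multipliers is polyhedral [17, Corollary 3].

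Their examples [17, Propositions 2 and 3] show that exactness can fail when $m=k+1$, and that it can fail when polyhedrality is dropped. These examples leave open how far the results can be extended if a small error is accepted. Multiplicity $k$ might still be useful with $10k$ constraints, or with $k^2$ of them. We answer this question for (1) by constructing examples and proving upper bounds that match them.

### 1.1 Related work

#### 1.1.1 Exactness results

Beck [5] proved equality of the optimal values for $m\le k$, using the rank bound of Barvinok [3] and Pataki [13]. Wang and Kılınç-Karzan [18] later extended their convex hull result to the same range. When there are no linear terms at all, the rank bound gives equality of the optimal values for $m<\binom{k+2}{2}$.

#### 1.1.2 Approximation results

For $k=1$, approximation ratios for (1) were obtained by Nemirovski, Roos and Terlaky [12], Tseng [16], and Hsia, Wang and Xu [6]. Those ratios deteriorate with $m$ and do not use multiplicity. For homogeneous positive semidefinite constraints, Gaussian projection produces a solution of rank $k$ with relative error $O(\sqrt{\log(m)/k})$ once $k\gtrsim\log m$; see Barvinok [4] and So, Ye and Zhang [14].

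The closest result to ours is due to Jain [7]. He halves the rank from $2k$ to $k$ while changing each of $m$ rank-one quadratic forms by $O(\sqrt{\log(2+m/k^2)/k})$. This gives the sharp Johnson–Lindenstrauss dimension, matching lower bounds of Larsen and Nelson [9] and Alon and Klartag [1]. Jain's result concerns homogeneous forms, and our examples show that its rate fails in the presence of linear terms. With a linear term in the objective, the $k^2$ inside the logarithm must become $k^{3/2}$. With linear terms in the constraints, it must become $k$.

The case $n=1$ of (1) is closely tied to approximating a ball by a polytope with few vertices. That problem was solved up to constants by Bárány and Füredi [2], among others, and by Tikhomirov [15] when there are at most twice as many vertices as dimensions. We use this work in Section 5.

### 1.2 Overview and outline of paper

Throughout, we assume that $\sum_{i=1}^m A_i\succ0$ and that $\|C_i\|\le 1/2$ for all $i$. An instance is *centered* if every $C_i=0$. It is *homogeneous* if, in addition, $B=0$. The origin is feasible, so $\mathrm{Opt}_{\rm SDP}\le\mathrm{Opt}\le0$. The *gap* of an instance is
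$$1-\mathrm{Opt}/\mathrm{Opt}_{\rm SDP}\in[0,1],$$
with the value $0$ if $\mathrm{Opt}_{\rm SDP}=0$. Let $g(k,m)$, $g_{\rm cen}(k,m)$ and $g_{\rm hom}(k,m)$ be the suprema of the gap over all instances, centered instances and homogeneous instances, respectively. The dimension $n$ is unrestricted. Constraints can be repeated, so all three functions are nondecreasing in $m$. They vanish for $m\le k$ by [5].

The paper is organized around the following contributions.

(a) In Section 2, we show that $g$ and $g_{\rm cen}$ also measure the error in the convex hull result. We then prove a rank reduction lemma on which all of our upper bounds rest.

(b) In Section 3, we prove our main results. Theorem 1 states that for all $m>k$,
$$g_{\rm cen}(k,m)\asymp\min\Big\{1,\ \frac m{k^2},\ \sqrt{\frac{\log(2+m/k^{3/2})}{k}}\Big\}.$$
Theorem 2 and Corollary 1 show that for large $k$ the gap initially climbs a staircase, with each further $k$ constraints adding $1/k$.

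(c) In Section 4, we treat homogeneous instances for comparison. For $m\ge10^4k^2$, their worst gap has the rate found in [7].

(d) In Section 5, we show that $g(k,m)\asymp\min\{1,\sqrt{\log(m/k)/k}\}$ for all $m>k$. Ball constraints already attain this order.

### 1.3 Notation

Let $[n]:=\{1,\dots,n\}$, let $e_l$ be the $l$th standard basis vector, and let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Euclidean or Frobenius structure, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $t_\pm:=\max\{\pm t,0\}$ and use $\mathbb E_i$ for the uniform average over an index $i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

## 2 A general framework

The following assumption is in force for the rest of the paper.

**Assumption 1.** We have $\sum_{i=1}^mA_i\succ0$, and $\|C_i\|\le1/2$ for all $i\in[m]$.

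Assumption 1 implies the standing assumption of [17]. Remark 3 explains why a bound on $\|C_i\|$ is needed.

### 2.1 Rewriting the SDP and the convex hull question

For $X\in\mathbb R^{n\times k}$ and $Z\in\mathbb S^n$, define
$$v_0(X,Z):=q_0(X)+\langle A_0,Z\rangle,\qquad v_i(X,Z):=\|L_iX-C_i\|^2+\langle A_i,Z\rangle\quad(i\in[m]).$$
Let $x$ be the vector of stacked columns of $X$. The standard SDP relaxation replaces $xx^\top$ by $xx^\top+\Xi$ with $\Xi\succeq0$. We have $\langle I_k\otimes A_i,\Xi\rangle=\langle A_i,Z\rangle$, where $Z\succeq0$ is the sum of the diagonal blocks of $\Xi$. Every $Z\succeq0$ arises in this way, from $\Xi=I_k\otimes Z/k$. Hence the projected epigraph of the relaxation is
$$\mathcal D_{\rm SDP}=\{(X,t):\ \exists Z\succeq0,\ v_0(X,Z)\le2t,\ v_i(X,Z)\le1\ \forall i\in[m]\},$$
and $\mathrm{Opt}_{\rm SDP}$ is the minimum of $2t$ over this set. The epigraph $\mathcal D$ of (1) is obtained by requiring $Z=0$.

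**Lemma 1.** *Fix $k$, $m$ and $\varepsilon\in[0,1]$, and consider the inclusions*
$$(1-\varepsilon)\,\mathcal D_{\rm SDP}\subseteq\operatorname{conv}(\mathcal D)\subseteq\mathcal D_{\rm SDP}.\tag{2}$$
*They hold for all instances if and only if $\varepsilon\ge g(k,m)$. They hold for all centered instances if and only if $\varepsilon\ge g_{\rm cen}(k,m)$. The latter condition is also necessary and sufficient for (2) to hold for all homogeneous instances.*

*Proof.* The second inclusion always holds. The feasible region is compact, so $\operatorname{conv}(\mathcal D)$ is the sum of a compact convex set and the upward ray. It is therefore the epigraph of a closed proper convex function, and is an intersection of halfspaces of the form $2t+2\langle B',X\rangle\ge c$. Thus the first inclusion holds exactly when, for every $B'$,
$$(1-\varepsilon)\min_{\mathcal D_{\rm SDP}}\big(2t+2\langle B',X\rangle\big)\ \ge\ \min_{\mathcal D}\big(2t+2\langle B',X\rangle\big).$$
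This says that the instance with $B$ replaced by $B+B'$ has gap at most $\varepsilon$. Changing $B$ preserves the general and centered classes, and it produces every centered instance from a homogeneous one. ∎

### 2.2 Trading constraint violation for rank

For $\tau\ge0$, call $(X,Z)$ a *$\tau$-solution* if $Z\succeq0$, $v_0(X,Z)\le\mathrm{Opt}_{\rm SDP}$, and $v_i(X,Z)\le1+\tau$ for all $i\in[m]$.

**Lemma 2.** *Suppose Assumption 1 holds.*

1. *There is a $0$-solution with $\operatorname{rank}Z\le(m+1)/k$.*
2. *For every $\tau\in(0,1]$, there is a $\tau$-solution with $\operatorname{rank}Z\le\frac2k\big(1+me^{-\tau^2k/32}\big)$.*

The first part is a form of the dimension count in [3, 5, 13]. The proof moves mass from $Z$ into $X$, as in the proof of [17, Theorem 7], but freezes only the constraints that reach the level $1+\tau$. This kind of freezing comes from discrepancy theory [11] and is also used in [7]. We control the number of frozen constraints with an exponential potential, in the spirit of [10].

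*Proof.* Fix $\tau\in[0,1]$, $d\in(0,k)$ and $\lambda>0$, and put $\mu:=4\lambda^2/d$. The set of $\tau$-solutions is nonempty and compact. Let $(X,Z)$ minimize
$$\Phi(X,Z):=\sum_{i=1}^m\exp\big(\lambda(v_i(X,Z)-1)+\mu\langle A_i,Z\rangle\big)$$
over this set. Let $\phi_i>0$ be the $i$th summand at the minimizer, and let $J:=\{i\in[m]:v_i(X,Z)=1+\tau\}$.

At an optimal solution of the SDP, each summand is at most $e^\mu$. On the other hand, $\phi_i\ge e^{\lambda\tau}$ for $i\in J$. Therefore
$$|J|\le me^{\mu-\lambda\tau}.\tag{3}$$

Let $s:=\operatorname{rank}Z$, and assume $s\ge1$, since otherwise there is nothing to prove. As $\sum_i\phi_iA_i\succ0$, we can choose $U\in\mathbb R^{n\times s}$ with the same range as $Z$ and with $U^\top(\sum_i\phi_iA_i)U=I_s$. For $W\in\mathbb R^{s\times k}$, consider the curve
$$X_t:=X+tUW,\qquad Z_t:=Z-t^2UWW^\top U^\top.$$
We have $Z_t\succeq0$ for small $|t|$. The quadratic terms in $t$ cancel in every $v_i$, leaving
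$$v_i(X_t,Z_t)=v_i(X,Z)+2t\langle G_i,W\rangle.$$
Here $G_0:=U^\top(A_0X+B)$, and $G_i:=(L_iU)^\top(L_iX-C_i)$ for $i\in[m]$.

Let $\mathcal W$ be the space of matrices $W$ orthogonal to $G_i$ for all $i\in J\cup\{0\}$. If $W\in\mathcal W$, then $(X_t,Z_t)$ is a $\tau$-solution for small $|t|$. The second derivative of $\Phi(X_t,Z_t)$ at $t=0$ is therefore nonnegative:
$$0\le\sum_i\phi_i\big(4\lambda^2\langle G_i,W\rangle^2-2\mu\|L_iUW\|^2\big)=4\lambda^2\sum_i\phi_i\langle G_i,W\rangle^2-2\mu\|W\|^2.$$
Sum this over an orthonormal basis of $\mathcal W$. Since $\|G_i\|^2\le\|L_iU\|^2\|L_iX-C_i\|^2\le2\|L_iU\|^2$, we get
$$2\mu\dim\mathcal W\le8\lambda^2\sum_i\phi_i\|L_iU\|^2=8\lambda^2s.$$
Thus $sk-|J|-1\le\dim\mathcal W\le ds$, that is,
$$(k-d)s\le1+|J|.$$

For the first part, take $\tau=0$ and $\lambda=1$, use $|J|\le m$, and choose $d$ so small that $\lfloor (m+1)/(k-d)\rfloor=\lfloor (m+1)/k\rfloor$. For the second part, take $d=k/2$ and $\lambda=\tau k/16$. Then $\mu-\lambda\tau=-\tau^2k/32$, and (3) gives the claim. ∎

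**Lemma 3.** *Suppose Assumption 1 holds. If $(X,0)$ is a $\tau$-solution, then the gap is at most $4\tau$.*

*Proof.* Let $X':=X/(1+\tau)$. Then
$$\|L_iX'-C_i\|\le\frac{\|L_iX-C_i\|+\tau\|C_i\|}{1+\tau}\le1.$$
So $X'$ is feasible and $\|L_iX'\|\le3/2$, which makes $-X'/3$ feasible as well. Comparing linear and quadratic terms gives
$$q_0(X)=(1+\tau)\Big[\big(1+\tfrac34\tau\big)q_0(X')+\tfrac94\tau\,q_0(-X'/3)\Big].$$
Hence $\mathrm{Opt}_{\rm SDP}\ge(1+\tau)(1+3\tau)\mathrm{Opt}$. The claim follows because $(1+\tau)^{-1}(1+3\tau)^{-1}\ge1-4\tau$. ∎

## 3 Centered constraints

A centered instance with polyhedral $\Gamma$ has gap zero for every $m$ [17, Corollary 3]. The two theorems of this section determine what remains of that statement without polyhedrality.

**Theorem 1.** *For all integers $m>k\ge1$,*
$$g_{\rm cen}(k,m)\asymp\min\Big\{1,\ \frac m{k^2},\ \sqrt{\frac{\log(2+m/k^{3/2})}{k}}\Big\}.$$

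**Theorem 2.**

1. *For all $k,m\ge1$, we have $g_{\rm cen}(k,m)\le s/(k+s)$, where $s=\lfloor(m+1)/k\rfloor$.*
2. *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all integers $k,s,m$ with $1\le s\le c_\eta\sqrt k$ and $m\ge(1+\eta)sk$,*
$$g_{\rm cen}(k,m)\ge(1-\eta)\,s/k.$$

**Corollary 1.** *Let $k\to\infty$. If $m/k$ tends to a positive non-integer $\alpha$, then $k\,g_{\rm cen}(k,m)\to\lfloor\alpha\rfloor$. If $m/k\to\infty$ and $m/k^{3/2}\to0$, then $g_{\rm cen}(k,m)=(1+o(1))\,m/k^2$.*

*Proof.* The upper bounds are the first part of Theorem 2. For the lower bounds, apply the second part with $s=\lfloor m/((1+\eta)k)\rfloor$ whenever this is positive, and then let $\eta\to0$. ∎

We prove the upper bounds first. The rest of the section constructs the examples.

### 3.1 Upper bounds

**Lemma 4.** *If a centered instance has a $\tau$-solution $(X,Z)$ with $\operatorname{rank}Z\le s$, then its gap is at most $\tau+s/(k+s)$.*

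*Proof.* Let $x_1,\dots,x_k$ be the columns of $X$, and write $Z=\sum_{l=1}^sz_lz_l^\top$. Select $k$ of these $k+s$ vectors uniformly at random. Keep the selected $x_j$ in their positions, and put the selected $z_l$ in the vacated positions with independent random signs. The resulting matrix $X'$ satisfies
$$X'X'^\top\preceq XX^\top+Z\qquad\text{and}\qquad\mathbb E\,q_0(X')=\frac{k}{k+s}\,v_0(X,Z).$$
Fix an outcome with $q_0(X')\le\frac k{k+s}\mathrm{Opt}_{\rm SDP}$. If $\langle B,X'\rangle>0$, replace $X'$ by $-X'$, which lowers $q_0$. Then $X'/\sqrt{1+\tau}$ is feasible and has objective value at most $q_0(X')/(1+\tau)$. So the gap is at most $1-\frac{k}{(k+s)(1+\tau)}\le\tau+\frac s{k+s}$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* The first part of Theorem 2 follows from Lemma 4 and the first part of Lemma 2. It implies $g_{\rm cen}(k,m)\le2m/k^2$.

Now let $\tau:=\sqrt{32\log(2+m/k^{3/2})/k}$. The gap never exceeds $1$, so we may assume $\tau\le1$. Lemma 2 gives a $\tau$-solution with $\operatorname{rank}Z\le\frac2k(1+k^{3/2})\le4\sqrt k$. By Lemma 4, the gap is at most $\tau+4/\sqrt k\le2\tau$. ∎

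### 3.2 A family of examples

The idea of the examples is as follows. The objective and the constraints ask for $k+s$ orthonormal rows, the first $k$ of which should form the identity matrix. The SDP can comply, but a matrix with $k$ columns cannot. Either its first $k$ rows give up $s$ dimensions, at cost $s/k$, or the constraints must absorb inner products of size $k^{-1/2}$. Forcing this choice takes about $sk$ constraints. The two costs balance at $s\approx\sqrt k$, that is, at $m\approx k^{3/2}$.

Let $s\ge1$ and $n=k+s$. Write $X=\binom PQ$ with $P\in\mathbb R^{k\times k}$, and let $y_1,\dots,y_s\in\mathbb R^k$ be the rows of $Q$. Given a finite spanning set $\mathcal V\subseteq\mathbb R^k\times\mathbb R^s$, we impose
$$\|X^\top w\|^2\le\|w\|^2\qquad\forall w\in\mathcal V.\tag{4}$$
These are centered constraints with $L=w^\top/\|w\|$, where zero vectors are ignored. They satisfy Assumption 1. Each of their quadratic forms has rank $k$, so the multiplicity is exactly $k$.

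Put
$$h:=\|P-I\|,\qquad\alpha_l:=1-\|y_l\|^2,\qquad\bar\alpha:=\frac1s\sum_l\alpha_l,\qquad\bar\beta:=1-\frac{\|P\|^2}k.$$
For parameters $\omega,\rho\in(0,1]$, define
$$\delta(X):=\frac{h^2}k+\omega\big(\bar\alpha+\rho^2\bar\beta\big),\qquad q_0(X):=\delta(X)-\delta(0).$$
This objective has the form required in (1).

**Lemma 5.** *If $\delta(X)\ge\delta_0\ge0$ for all $X$ satisfying (4), then $g_{\rm cen}(k,m)\ge\delta_0/(1+2\omega)$ for all $m\ge|\mathcal V|$.*

*Proof.* The pair $X=\binom I0$, $Z=\operatorname{Diag}(0,I_s)$ has $XX^\top+Z=I_n$, so it is feasible in the SDP. Its value is $-\delta(0)$. Since $\mathrm{Opt}\ge\delta_0-\delta(0)$, the gap is at least $\delta_0/\delta(0)$. Finally, $\delta(0)=1+\omega(1+\rho^2)\le1+2\omega$. ∎

Call $a_1,\dots,a_M\in\mathbb R^k$ a *frame* if $\mathbb E_i\,a_i=0$ and $\mathbb E_i\,a_ia_i^\top=I/k$. Given a frame, set $\beta_i:=\|a_i\|^2-\|P^\top a_i\|^2$, so that $\mathbb E_i\beta_i=\bar\beta$. With $H:=(P-I)^\top$, we have
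$$|\beta_i|\le2\|a_i\|\|Ha_i\|+\|Ha_i\|^2,\qquad\mathbb E_i\|a_i\|^2=1,\qquad\mathbb E_i\|Ha_i\|^2=h^2/k.\tag{5}$$
The constraint (4) for $w=(\rho a_i,e_l)$ reads
$$2\rho\langle a_i,Py_l\rangle\le\alpha_l+\rho^2\beta_i.\tag{6}$$

The first example shows that the gap jumps to order $1/k$ with the first constraint past the threshold.

**Proposition 1.** *For all $k\ge1$, we have $g_{\rm cen}(k,k+1)\ge1/(300k)$.*

*Proof.* Take $s=\omega=\rho=1$. The vertices $a_1,\dots,a_{k+1}$ of a regular simplex inscribed in the unit sphere form a frame. Let $\mathcal V:=\{(a_i,1):i\in[k+1]\}$. By Lemma 5, it suffices to rule out a feasible $X$ with $\delta(X)\le1/(100k)$.

For such an $X$, the slacks $\sigma_i:=\alpha_1+\beta_i-2\langle a_i,Py_1\rangle$ are nonnegative and have mean $\bar\sigma=\bar\alpha+\bar\beta$. Hence $h\le0.1$ and $\bar\sigma\le0.01/k$. Nonnegativity of the slacks and (5) give
$$(\mathbb E_i\sigma_i^2)^{1/2}\le\sqrt{k+1}\,\bar\sigma\le\frac{0.015}{\sqrt k},\qquad(\mathbb E_i\beta_i^2)^{1/2}\le\frac{(2+h)h}{\sqrt k}\le\frac{0.21}{\sqrt k}.$$
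The numbers $2\langle a_i,Py_1\rangle$ are obtained from the numbers $\beta_i-\sigma_i$ by subtracting their mean. Their root mean square is $2\|Py_1\|/\sqrt k$, so $2\|Py_1\|\le0.225$.

However, $\|y_1\|^2=1+\bar\beta-\bar\sigma\ge0.78$. Thus $\|Py_1\|\ge(1-h)\|y_1\|>0.7$, a contradiction. ∎

The remaining examples need frames in which no vector can concentrate its inner products on a few indices. We obtain them from Kashin's theorem [8]: for each $\nu\in(0,1)$ there is $\kappa>0$ such that every $\mathbb R^M$ has a subspace of dimension $\lfloor\nu M\rfloor$ on which $\|u\|_1\ge\kappa\sqrt M\|u\|$.

**Lemma 6.** *For every $\eta>0$ there is $\kappa>0$ with the following property. For every $k$, there is a frame of $M=\lceil(1+\eta)(k+1)\rceil$ vectors in $\mathbb R^k$ such that every matrix $T$ with $k$ columns satisfies*
$$\mathbb E_i\|Ta_i\|\ge\kappa\|T\|/\sqrt k.\tag{7}$$

*Proof.* Apply Kashin's theorem with $\nu=1/(1+\eta)$. The resulting subspace contains a $k$-dimensional subspace orthogonal to the all-ones vector. Let the columns of $O\in\mathbb R^{M\times k}$ be an orthonormal basis of the latter, and let $a_i$ be the rows of $\sqrt{M/k}\,O$. These vectors form a frame, and (7) holds when $T$ has one row. If $T$ has rows $t_j$, convexity of the norm gives
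$$\mathbb E_i\|Ta_i\|\ge\Big(\sum_j\big(\mathbb E_i|\langle t_j,a_i\rangle|\big)^2\Big)^{1/2}\ge\kappa\|T\|/\sqrt k.\qquad∎$$

### 3.3 Sharpness below the transition

*Proof of the second part of Theorem 2.* Fix $\eta$, and suppose $1\le s\le c\sqrt k$ with $c\le1$. In particular, $k\ge c^{-2}$. In this proof, $o(1)$ denotes a quantity that tends to zero as $c\to0$, uniformly in $k$ and $s$.

Take $\omega=\eta/4$, and take the frame of Lemma 6 with parameter $\eta/2$. Let $\mathcal V$ contain the $s^2+Ms$ vectors
$$(0,e_l),\qquad(0,e_l\pm e_{l'})\ \ (l<l'),\qquad(\rho a_i,e_l).$$
We distinguish two cases.

- If $s\le k^{1/4}$, set $\rho=k^{-1/6}$.
- If $s>k^{1/4}$, set $\rho=1$ and add the $M$ vectors $(a_i,0)$ to $\mathcal V$.

In both cases $|\mathcal V|\le(1+\eta/2+o(1))sk$, which is at most $m$ for small $c$.

We claim that every feasible $X$ has $\delta(X)\ge(1-o(1))s/k$. We may assume $\delta(X)\le s/k$. Averaging (6) over $i$ and $l$ shows that $\bar\alpha+\rho^2\bar\beta\ge0$. Consequently,
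$$h^2\le k\,\delta(X)\le s\qquad\text{and}\qquad\bar\alpha+\rho^2\bar\beta\le\frac s{\omega k}.\tag{8}$$

We first show that the slacks are small. Define
$$\varepsilon:=\bar\alpha+\rho^2\,\mathbb E_i(\beta_i)_+=(\bar\alpha+\rho^2\bar\beta)+\rho^2\,\mathbb E_i(\beta_i)_-.$$
In the first case, (5) and (8) give $\mathbb E_i|\beta_i|\le2h/\sqrt k+h^2/k\le3\sqrt{s/k}$, so
$$\frac{\varepsilon\sqrt k}\rho\le\frac{s}{\omega\rho\sqrt k}+3\rho\sqrt s\le\frac{k^{-1/12}}\omega+3k^{-1/24}.$$
In the second case, the added constraints say that $\beta_i\ge0$, so $\varepsilon\sqrt k/\rho\le c/\omega$. In both cases $\varepsilon\sqrt k/\rho=o(1)$. The constraints for $(0,e_l)$ say that $\alpha_l\ge0$. Hence also $0\le s\bar\alpha\le\varepsilon\sqrt k=o(1)$.

Next we show that $P$ nearly annihilates the rows of $Q$. By (6),
$$2\rho\langle a_i,Py_l\rangle_+\le\alpha_l+\rho^2(\beta_i)_+.$$
Since $\mathbb E_i\,a_i=0$, the average of the left side over $i$ equals $\rho\,\mathbb E_i|\langle a_i,Py_l\rangle|$. Averaging over $l$ as well and using (7), we obtain
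$$\frac1s\sum_l\|Py_l\|\le\frac{\varepsilon\sqrt k}{\kappa\rho}=o(1).$$
As $\|y_l\|\le1$, it follows that
$$\langle I-P,Q^\top Q\rangle=\sum_l\big(\|y_l\|^2-\langle y_l,Py_l\rangle\big)\ge(1-o(1))s.\tag{9}$$

Finally, the rows of $Q$ are nearly orthonormal. The constraints for $(0,e_l\pm e_{l'})$ give $|\langle y_l,y_{l'}\rangle|\le(\alpha_l+\alpha_{l'})/2$ for $l\ne l'$. Therefore
$$\|Q^\top Q\|^2=\sum_{l,l'}\langle y_l,y_{l'}\rangle^2\le s+s\sum_l\alpha_l^2\le s\big(1+(s\bar\alpha)^2\big)=(1+o(1))s.$$
Applying the Cauchy–Schwarz inequality to (9) gives $h^2\ge(1-o(1))s$, and the claim follows from (8).

By Lemma 5, $g_{\rm cen}(k,m)\ge\frac{1-o(1)}{1+\eta/2}\cdot\frac sk$. This is at least $(1-\eta)s/k$ once $c$ is small enough. ∎

### 3.4 Sharpness above the transition

To gain the logarithmic factor, we group the rows of $Q$ into blocks of size $\ell$ and impose exponentially many constraints on each block. Let
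$$\mathcal N_r:=\{z\in\mathbb Z^r:\ 0<\|z\|\le2\sqrt r\}.$$
The next lemma is proved by standard unbiased rounding to a grid.

**Lemma 7.** *We have $|\mathcal N_r|\le10^r$. If $\Delta\in\mathbb S^r$ satisfies $z^\top\Delta z\ge0$ for all $z\in\mathcal N_r$, then its diagonal is nonnegative and $\Delta\succeq-\frac{\operatorname{tr}\Delta}{4r}I$.*

*Proof.* The count follows from
$$|\mathcal N_r|\le e^{r/2}\sum_{z\in\mathbb Z^r}e^{-\|z\|^2/8}\le\big(\sqrt e\,(1+\sqrt{8\pi})\big)^r\le10^r.$$
The diagonal is nonnegative because $\mathcal N_r$ contains the standard basis. Given a unit vector $b$, round the coordinates of $\sqrt r\,b$ independently to adjacent integers, preserving their expectations. The result $z$ lies in $\mathcal N_r\cup\{0\}$, and each coordinate has variance at most $1/4$. Thus $0\le\mathbb E\,z^\top\Delta z\le r\,b^\top\Delta b+\operatorname{tr}(\Delta)/4$. ∎

Let $s=p\ell$ with $p\ge2$, and partition $[s]$ into $p$ blocks of size $\ell$. Let $\mathcal B_{p,\ell}\subseteq\mathbb R^s$ consist of a copy of $\mathcal N_{2\ell}$ supported on each union of two distinct blocks. Then $|\mathcal B_{p,\ell}|\le p^2100^\ell$, and $\mathcal B_{p,\ell}$ contains a copy of $\mathcal N_\ell$ on each block. For $\Delta\in\mathbb S^s$, let $\Delta_j$ denote its principal submatrix on block $j$.

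**Lemma 8.** *Let $\varepsilon>0$. Suppose $\Delta\in\mathbb S^s$ satisfies $\operatorname{tr}\Delta\le\varepsilon s$ and $z^\top\Delta z\ge0$ for all $z\in\mathcal B_{p,\ell}$. Call block $j$ good if $\operatorname{tr}\Delta_j\le2\varepsilon\ell$. Then there is a matrix $R$ with $d\ge s/4$ orthonormal rows, each supported on one good block, such that*
$$\|R\Delta R^\top\|^2\le25\varepsilon^2pd.\tag{10}$$
*Moreover, if $R_j$ consists of the rows supported on the good block $j$, then $\|R_j\Delta R_j^\top\|_{\rm op}\le5\varepsilon$.*

*Proof.* The diagonal of $\Delta$ is nonnegative, so at least half of the blocks are good. For a good block, Lemma 7 shows that $\Delta_j+\frac\varepsilon2I$ is positive semidefinite. Its trace is at most $5\varepsilon\ell/2$, so at least $\ell/2$ of its eigenvalues are at most $5\varepsilon$. Take corresponding orthonormal eigenvectors, extended by zeros, as the rows of $R_j$. This gives $d\ge s/4$ and the last assertion.

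Let $j\ne j'$ be good blocks. By Lemma 7, the principal submatrix of $\Delta+\frac\varepsilon2I$ on their union is positive semidefinite. The Cauchy–Schwarz inequality for this form gives $\|R_j\Delta R_{j'}^\top\|_{\rm op}\le5\varepsilon$. Each row of $R\Delta R^\top$ therefore consists of at most $p$ pieces of norm at most $5\varepsilon$, which proves (10). ∎

**Proposition 2.** *If $1\le\ell\le k$ is an integer and $m\ge21\cdot100^\ell k^{3/2}$, then $g_{\rm cen}(k,m)\gtrsim\sqrt{\ell/k}$.*

*Proof.* Set $p:=\lceil\sqrt{k/\ell}\,\rceil+1$ and $s:=p\ell$. Then $p\le3\sqrt k$ and $\sqrt{k\ell}\le s\le3k$. Take $\omega=\rho=1$ and the frame of Lemma 6 with parameter $1$, so that $M\le4k$ and $\kappa$ is an absolute constant. Let $\mathcal V$ consist of

- the vectors $(0,z)$ with $z\in\mathcal B_{p,\ell}$, and
- the vectors $(z_0a_i,z)$, where $i\in[M]$, $(z_0,z)\in\mathcal N_{\ell+1}$, and $z\in\mathbb Z^\ell$ is placed on any one of the $p$ blocks.

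Then $|\mathcal V|\le p^2100^\ell+Mp\,10^{\ell+1}\le m$. The set $\mathcal V$ contains every $(a_i,0)$ and every $(0,e_l)$. It therefore spans, and it forces $\beta_i\ge0$ and $\alpha_l\ge0$.

Let $\varepsilon:=c\sqrt{\ell/k}$, where $c\le1/18$ is a positive absolute constant to be chosen. By Lemma 5, it suffices to rule out a feasible $X$ with $\delta(X)\le\varepsilon$. Such an $X$ has $\bar\alpha\le\varepsilon$, $\bar\beta\le\varepsilon$ and $h^2\le\varepsilon k\le cs$.

Apply Lemma 8 to $\Delta:=I-QQ^\top$, and put $Y:=RQ\in\mathbb R^{d\times k}$. By (10),
$$\|I_d-YY^\top\|\le5c\sqrt{s/k}\,\sqrt d\le\tfrac12\sqrt d.$$
Consequently,
$$\tfrac12d\le\|Y\|^2\le\tfrac32d\qquad\text{and}\qquad\|Y^\top Y\|\le\tfrac32\sqrt d.\tag{11}$$

Fix $i\in[M]$ and a good block $j$. For $z$ supported on block $j$, consider the quadratic form
$$(z_0,z)\mapsto\beta_iz_0^2-2z_0\langle z,QP^\top a_i\rangle+z^\top\Delta z.$$
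By (4), it is nonnegative on $\mathcal N_{\ell+1}$. Its trace is at most $\beta_i+2\varepsilon\ell$. Apply Lemma 7 and evaluate at $(1,b)$, where $b$ is a unit vector in the row space of $R_j$. This gives
$$2\langle b,QP^\top a_i\rangle\le\beta_i+5\varepsilon+\frac{\beta_i+2\varepsilon\ell}{2(\ell+1)}\le2\beta_i+6\varepsilon.$$
Thus $\|R_jQP^\top a_i\|\le\beta_i+3\varepsilon$. Averaging over $i$ and using (7) yields $\|R_jQP^\top\|\le4\varepsilon\sqrt k/\kappa$. Summing the squares over the good blocks,
$$\|YP^\top\|^2\le\frac{16p\varepsilon^2k}{\kappa^2}=\frac{16c^2s}{\kappa^2}\le\frac{64c^2d}{\kappa^2}.$$

We also have $h\le\sqrt{cs}\le2\sqrt{cd}$. Combining these estimates with (11) gives
$$\tfrac12d\le\|Y\|^2=\langle I-P,Y^\top Y\rangle+\langle YP^\top,Y\rangle\le\Big(3\sqrt c+\frac{10c}\kappa\Big)d.$$
This is false when $c$ is a sufficiently small absolute constant. ∎

*Proof of the lower bound in Theorem 1.* If $m\ge2100k^{3/2}$, apply Proposition 2 with
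$$\ell=\min\Big\{k,\ \Big\lfloor\log_{100}\frac m{21k^{3/2}}\Big\rfloor\Big\}\gtrsim\min\{k,\ \log(2+m/k^{3/2})\}.$$
Otherwise, let $u:=\min\{2m/(3k),\ c_{1/2}\sqrt k\}$, and note that $u\gtrsim m/k$. If $u\ge1$, then Theorem 2 with $\eta=1/2$ and $s=\lfloor u\rfloor$ gives $g_{\rm cen}(k,m)\ge u/(4k)$. If $u<1$, then Proposition 1 gives $g_{\rm cen}(k,m)\ge u/(300k)$. In both cases $g_{\rm cen}(k,m)\gtrsim m/k^2$. ∎

## 4 Comparison with homogeneous problems

The same tools apply when $B=0$. The rate below is the one in [1, 7, 9], and we do not claim it as new. Our setting differs slightly: the upper bound allows an indefinite objective and constraints of any rank, while the lower bound uses only one-sided constraints.

**Theorem 3.** *For all $k,m\ge1$,*
$$g_{\rm hom}(k,m)\lesssim\min\Big\{1,\ \sqrt{\frac{\log(2+m/k^2)}k}\Big\}.$$
*The reverse inequality holds, up to an absolute constant, when $m\ge10^4k^2$.*

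*Proof.* For the upper bound we may assume $k\ge4$. Let $r:=\lfloor k/2\rfloor$ and $\tau:=\sqrt{32\log(2+4m/r^2)/r}$. We may also assume $\tau\le1$.

In a homogeneous instance, every $v_i$ depends only on $XX^\top+Z$, so $\mathrm{Opt}_{\rm SDP}$ does not depend on the number of columns. Apply Lemma 2 to the same data with $r$ columns. It gives a $\tau$-solution with $\operatorname{rank}Z\le\frac2r(1+r^2/4)\le r$. Then $XX^\top+Z$ has rank at most $k$, so it equals $X'X'^\top$ for some $X'\in\mathbb R^{n\times k}$. Lemma 3 bounds the gap by $4\tau$.

For the lower bound, let
$$\ell:=\min\Big\{k,\Big\lfloor\log_{100}\frac{m}{81k^2}\Big\rfloor\Big\}\ge1,\qquad p:=\lceil8k/\ell\rceil,\qquad s:=p\ell.$$
Then $8k\le s\le9k$ and $|\mathcal B_{p,\ell}|\le m$. Minimize $-\|X\|^2/s$ over $X\in\mathbb R^{s\times k}$, subject to $\|X^\top z\|^2\le\|z\|^2$ for all $z\in\mathcal B_{p,\ell}$. The pair $(0,I_s)$ shows that $\mathrm{Opt}_{\rm SDP}\le-1$.

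Suppose a feasible $X$ has $\|X\|^2\ge(1-\varepsilon)s$ with $\varepsilon>0$. Apply Lemma 8 to $\Delta=I-XX^\top$. The matrix $R\Delta R^\top$ has the eigenvalue $1$ with multiplicity at least $d-k\ge d/2$. By (10), $\varepsilon^2\ge1/(50p)\ge\ell/(450k)$. So the gap is at least $\sqrt{\ell/(450k)}$. ∎

**Remark 1.** For homogeneous problems, the two notions of exactness studied in [17] separate widely. The optimal value is always exact for $m<\binom{k+2}2$. By Lemma 1 and Theorem 1, the convex hull result can already fail at $m=k+1$, and its worst-case error in (2) has order $k^{-1/2}$ when $m$ is about $k^{3/2}$.

## 5 Removing the centering assumption

Once the constraints have linear terms, the regime in which the gap is $m/k^2$ disappears.

**Theorem 4.** *For all integers $m>k\ge1$,*
$$g(k,m)\asymp\min\Big\{1,\ \sqrt{\frac{\log(m/k)}k}\Big\}.$$
*In particular, $g(k,k+r)\asymp\sqrt r/k$ for $1\le r\le k$. The lower bound holds already for instances in which every quadratic form is $\pm I_k$.*

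Close to the threshold we use the following theorem of Tikhomirov [15]. Let $p+1\le M\le2p$, and let a polytope with $M$ vertices lie in the unit ball of $\mathbb R^p$ and contain the origin in its interior. Then every ball centered at the origin and contained in the polytope has radius $O(\sqrt{M-p}/p)$.

*Proof.* We begin with the upper bound. It is trivial for $k\le2$, so assume $k\ge3$.

Suppose first that $m\ge2k-1$, and let $\tau:=\sqrt{32\log(8m/k)/k}$. We may assume $\tau\le1$. Lemma 2 gives a $\tau$-solution with $\operatorname{rank}Z\le2/k+1/4<1$. By Lemma 3, the gap is at most $4\tau\lesssim\sqrt{\log(m/k)/k}$.

Suppose next that $k<m\le2k-2$. Lemma 2 gives a $0$-solution $(X,zz^\top)$. For a unit vector $y\in\mathbb R^k$,
$$v_i(X+zy^\top,0)=v_i(X,zz^\top)+2\langle f_i,y\rangle,$$
where $f_0:=(A_0X+B)^\top z$ and $f_i:=(L_iX-C_i)^\top L_iz$ for $i\in[m]$. For $i\in[m]$ we have $\|f_i\|\le v_i(X,zz^\top)/2\le1/2$.

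Project $f_1,\dots,f_m$ onto a $(k-1)$-dimensional subspace orthogonal to $f_0$. We claim that this subspace contains a unit vector $y$ with
$$\max_{i\in[m]}\langle f_i,y\rangle\lesssim\frac{\sqrt{m-k+1}}{k-1}\asymp\sqrt{\frac{\log(m/k)}k}.$$
If the origin is interior to the convex hull of the projections, this is Tikhomirov's theorem. Otherwise a separating hyperplane gives a $y$ for which the maximum is nonpositive. Lemma 3, applied to $X+zy^\top$, completes the upper bound.

For the lower bound, suppose that $u_1,u_2,\dots$ are at most $m$ unit vectors in $\mathbb R^k$ with $\max_i\langle u_i,x\rangle\ge\theta\|x\|$ for all $x$, where $0<\theta\le1$. Consider the instance with $n=1$ given by
$$\min_{x\in\mathbb R^k}\big\{-\|x\|^2:\ \|x+u_i/2\|^2\le1\ \ \forall i\big\}.\tag{12}$$
The pair $x=0$, $Z=3/4$ shows that $\mathrm{Opt}_{\rm SDP}\le-3/4$. A feasible $x$ satisfies $\|x\|^2+\theta\|x\|\le3/4$, so $\|x\|\le1$ and $(1+\theta)\|x\|^2\le3/4$. The gap is therefore at least $\theta/2$.

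It remains to choose the vectors, for which we use standard constructions (compare [2, 15]).

- If $m<3k$, let $r:=\min\{m-k,k\}$. Split $\mathbb R^k$ into $r$ orthogonal subspaces of dimensions $1\le d_j\le2k/r$. In each, take the vertices of a regular simplex inscribed in the unit sphere. This uses $k+r$ vectors. The $j$th simplex has inradius $1/d_j$, so we may take $\theta=(\sum_jd_j^2)^{-1/2}\ge\sqrt{r/2}/k$.
- If $m\ge3k$, let $\ell:=\min\{k,\lfloor\log_3(m/k)\rfloor\}$. Split $\mathbb R^k$ into $\lceil k/\ell\rceil$ orthogonal subspaces of dimension at most $\ell$. In each, take a maximal $1$-separated set of unit vectors. By comparing volumes, it has at most $3^\ell$ elements. Every unit vector of the subspace has inner product at least $1/2$ with one of them. So we may take $\theta=\frac12\lceil k/\ell\rceil^{-1/2}$.

In both cases $\theta\gtrsim\min\{1,\sqrt{\log(m/k)/k}\}$. ∎

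**Remark 2.** The instances (12) have the spherical form treated in [17, Corollary 4], and their sets $\Gamma$ are polyhedral. So for non-centered ellipsoids, polyhedrality improves the worst-case gap by at most a constant factor. For centered ellipsoids it removes the gap entirely.

**Remark 3.** The origin must be kept away from the boundaries of the ellipsoids. In (12), let the $u_i$ be the $k+1$ vertices of a regular simplex, and replace $u_i/2$ by $\zeta u_i$ with $0<\zeta<1$. Then $\mathrm{Opt}_{\rm SDP}\le-(1-\zeta^2)$, while every feasible point has $\|x\|\le k(1-\zeta^2)/(2\zeta)$. The gap tends to $1$ as $\zeta\to1$.

**Remark 4.** Theorems 1, 3 and 4 can be read as counting the constraints that multiplicity $k$ supports at accuracy $\varepsilon$. Under Assumption 1, there are absolute constants $c,C>0$ such that the following holds for $C/\sqrt k\le\varepsilon\le c$.

| Linear terms allowed in | Largest $m$ guaranteeing gap at most $\varepsilon$ | Reference |
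|---|---|---|
| objective and constraints | $k\,e^{\Theta(\varepsilon^2k)}$ | Theorem 4 |
| objective only | $k^{3/2}\,e^{\Theta(\varepsilon^2k)}$ | Theorem 1 |
| neither | $k^{2}\,e^{\Theta(\varepsilon^2k)}$ | Theorem 3 |

We have not determined the behavior of $k\,g_{\rm cen}(k,m)$ when $m/k$ tends to a positive integer, the leading constant of $g_{\rm cen}$ for $m\gtrsim k^{3/2}$, or the order of $g_{\rm hom}$ for $\binom{k+2}2\le m<10^4k^2$.
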